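# Null distribution of the asymmetric influence measure for Gaussian regression with arbitrarily correlated predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The asymmetric high dimensional influence measure (asymHIM) is compared with a Bonferroni quantile of the $\chi^2(q)$ distribution, where $q$ is the number of expectile levels. We show that this limit is correct only for the single level $1/2$, and we replace it. For an uncontaminated Gaussian sample, we approximate the null tail in relative error, down to any polynomially small probability, and we find the law of the largest of the $n$ measures. No condition is placed on the number of predictors or on their correlation. The expectiles and scales may be known, or estimated once at the root-$n$ rate in all moments. For these two versions we also find the sharp amount of correlation that the corrected limiting cutoff tolerates. When the expectiles are refitted after each deletion, a different law holds in the upper tail, provided that $1/2$ is a level and the mean squared marginal correlation stays away from one. Under the same conditions, rotation $p$-values estimate the null tail with vanishing relative error.

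**KEYWORDS** Anti-concentration; expectile; family-wise error; high dimensional regression; influence measure; rotation test

## 1. Introduction

A few observations can decide the outcome of a regression analysis, so data are routinely screened for them. A screening rule needs a measure of influence and a cutoff. Because all $n$ observations are examined, the cutoff lies far in the tail of the null distribution, at a probability of order $1/n$.

In classical regression, the usual measure is the distance of Cook (1977). It relies on least squares and is unavailable when the predictors outnumber the observations. Zhao et al. (2013) proposed instead to record the change in the marginal correlations when one observation is deleted. They obtained a $\chi^2(1)$ limit for this measure (HIM) with weakly correlated Gaussian predictors, and Zhao et al. (2019) extended the limit to group deletion.

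Subsequently, Barry et al. (2020) centered the correlations at $q$ expectiles and summed the $q$ resulting measures. Their Theorem 1 states that the sum (asymHIM) has a $\chi^2(q)$ limit, and Barry et al. (2021) state the same limit for a group deletion version. More recent distribution theory concerns other diagnostics: influence on model selection (Zhang, Asgharian, and Lindquist 2024), most influential sets (Konrad and Kuschnig 2025), and M-estimators with isotropic designs (Cui 2026).

The available limits for HIM and asymHIM have two restrictions. They are weak limits for one observation, which do not control probabilities of order $1/n$. They also exclude strongly correlated predictors, which are common in neuroimaging. For asymHIM there is a further difficulty: the $q$ summands depend on the same response value, and the $\chi^2(q)$ limit is false.

In this paper, we keep the Gaussian model and remove the conditions on the dimension and on the correlation of the predictors. Theorem 1 gives the null tail in relative error and the law of the maximum. Theorem 2 gives the correct limit under weak correlation and, for known or plug-in standardization, the sharp range of validity of its cutoff. Proposition 3 shows that, for two or more levels including $1/2$, the $\chi^2(q)$ rule flags a clean observation with probability tending to one. Theorem 4 shows that the null tail can be estimated from the data in any dimension. The extra conditions needed for estimated expectiles are listed in Section 2.3.

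Several of our tools have precedents. The reduction to the contribution of a single observation is due to Zhao et al. (2013). Fang and Koike (2023) derive tail ratios from moment couplings. Gaussian interpolation is used for maxima by Chernozhukov, Chetverikov, and Kato (2015) and, in relative error, by Zhang and Lu (2024). Götze et al. (2019) give absolute comparison and anti-concentration bounds for Gaussian balls. Rotation tests are classical (Langsrud 2005), and Chung and Ahn (2021) use them for high dimensional outliers. Our main new step is a relative anti-concentration bound for the null law of asymHIM that is uniform over the design (Lemma 2).

Section 2 presents the measures and the results, Section 3 gives a numerical illustration, and Section 4 concludes. The proofs are in the Supplementary material at the end of the paper.

## 2. Models and methods

### Notation

For $\mathbf a,\mathbf b\in\mathbb R^p$ we use the normalized product $\langle\mathbf a,\mathbf b\rangle=p^{-1}\sum_ja_jb_j$, its norm $\|\cdot\|$, and $\bar a=\langle\mathbf a,\mathbf 1\rangle$. For $q\times p$ arrays, $\langle\mathbf a,\mathbf b\rangle=p^{-1}\sum_{l,j}a_{lj}b_{lj}$. The standard normal density, distribution function and tail are $\phi,\Phi,\bar\Phi$.

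Uncontaminated observations $(\mathbf x_i,y_i)$, $1\le i\le n$, follow the model
$$y=\beta_0+\mathbf x^\top\boldsymbol\beta_1+\epsilon .$$
Let $\mathbf Z_i=(\mathbf X_i,Y_i)$ be the observation with each coordinate standardized by its true mean and standard deviation, and let $\mathbf Z=(\mathbf X,Y)$ be a generic copy. Write $\mathbf R$ for the correlation matrix of the predictors, $\rho_j=\mathbb E X_jY$, and
$$\kappa=p^{-2}\sum_{j,j'}R_{jj'}^2 .$$

### 2.1. High dimensional influence measure (HIM)

Let $\hat\rho_j$ and $\hat\rho_j^{(k)}$ be the sample marginal correlations with and without observation $k$. The HIM measure is $D_k=p^{-1}\sum_j(\hat\rho_j-\hat\rho_j^{(k)})^2$. The $\chi^2(1)$ limit of $n^2D_k$ in Zhao et al. (2013) assumes that $\min(n,p)\to\infty$ and, for standardized predictors, that $\kappa=O(p^{-c})$ for some $c>0$.

### 2.2. Asymmetric high dimensional influence measure (asymHIM)

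Fix distinct levels $\tau_1,\dots,\tau_q\in(0,1)$ and put $w_l(u)=|\tau_l-1(u\le0)|\,u$. The standard normal expectile $e_l$ solves $\mathbb Ew_l(Y-e_l)=0$, and the asymmetric variance is $s_l^2=1+e_l^2$. With known parameters, the asymmetric correlations are estimated by
$$\hat\rho_{lj}=\frac1n\sum_{i}\frac{(X_{ij}-e_l)(Y_i-e_l)}{s_l^2},$$
and $\hat\rho_{lj}^{(k)}$ is the same average over $i\ne k$. The statistic is
$$T_k=n^2\,\mathrm{asym}D_k=\frac{n^2}p\sum_{l=1}^q\sum_{j=1}^p\big(\hat\rho_{lj}-\hat\rho^{(k)}_{lj}\big)^2 .$$
It has three versions.

- The **known** version is the one just defined. It is the subject of Theorem 1 of Barry et al. (2020).
- The **plug-in** version replaces $e_l,s_l$ in each column by estimates computed once from the full column.
- The **refitted** version uses sample expectiles and sample asymmetric variances, and recomputes them after each deletion. This is the definition in Equation (4) of Barry et al. (2020).

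Our results for the first two versions hold for arbitrary constants $e_l$ and $s_l>0$. They therefore cover the implementation with quantiles and the median absolute deviation (MAD), where $e_l=\Phi^{-1}(\tau_l)$ and $s_l=1$.

### 2.3. Asymptotic properties of asymHIM

We work under the following conditions.

**A1.** The observations are independent, with a common Gaussian law whose coordinates have positive variances.

**A2** (plug-in version only). The estimates are the same symmetric, location-scale equivariant functions of each column. For a standard normal column and every $m$, both $\hat e_l-e_l$ and $s_l/\hat s_l-1$ have $L^m$ norm $O(n^{-1/2})$.

**A3** (refitted version only). One of the levels is $1/2$, and $\|\boldsymbol\rho\|^2\le1-\gamma$ for a fixed $\gamma>0$.

Condition A1 is the normality condition H3 of Barry et al. (2020). Their conditions H1 (fixed marginal correlations) and H2 (eigenvalue growth) are dropped, as is $p\to\infty$. Condition A2 asks for all moments where their H4 asks for eight. It holds for sample expectiles with the asymmetric standard deviation, and for quantiles with the normal-consistent MAD (Section S2). The bound in A3 holds whenever the population coefficient of determination is at most $1-\gamma$.

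For the known and plug-in versions, define
$$h_{lj}(x,y)=s_l^{-2}\{(x-e_l)(y-e_l)-\rho_j-e_l^2\}.\tag{1}$$
For the refitted version, put $r_{lj}=(\rho_j+e_l^2)/s_l^2$, $\omega_l=\tau_l+(1-2\tau_l)\Phi(e_l)$ and $\iota_l(x)=w_l(x-e_l)/\omega_l$, and define
$$h_{lj}(x,y)=s_l^{-2}\Big[xy-\frac{r_{lj}}2(x^2+y^2)+(1-r_{lj})e_l\{\iota_l(x)-x+\iota_l(y)-y+e_l\}\Big].\tag{2}$$
In both cases let
$$H_j=\sum_lh_{lj}^2,\qquad H(\mathbf Z)=\frac1p\sum_jH_j(X_j,Y),\qquad W=H(\mathbf Z),\qquad S(t)=\mathbb P(W>t).$$
The variables $W_k=H(\mathbf Z_k)$ are independent copies of $W$.

Throughout, the positive constants $C,c$ depend only on the levels, on A2 and A3, and on the fixed numbers $m,A,\alpha$ in the statements. **They never depend on $p$ or on the law of the observations.** Asymptotic bounds hold for $n\ge n_0$, with $n_0$ depending on the same quantities. We set
$$\varepsilon_n(t)=n^{-c}\ \ \text{(known, plug-in)},\qquad \varepsilon_n(t)=n^{-c}+e^{-ct}\ \ \text{(refitted)}.$$

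**Theorem 1.** *Assume A1–A3, and fix $m\ge1$ and $A>0$. For every $p\ge1$:*

*(i) $\mathbb E|T_k-W_k|^m\le Cn^{-m/2}$.*

*(ii) For all $t\ge0$ with $S(t)\ge n^{-A}$,*
$$\left|\frac{\mathbb P(T_k>t)}{S(t)}-1\right|\le C\varepsilon_n(t).$$

*(iii) $\displaystyle\sup_t\Big|\mathbb P\big(\max_{k\le n}T_k\le t\big)-\{1-S(t)\}^n\Big|\le Cn^{-c}$.*

For the refitted version, (ii) is informative only for large $t$. This includes Bonferroni cutoffs, since $S(t)\le n^{-1/2}$ forces $t\ge c\log n$ (Lemma 2).

### 2.4. Weakly correlated predictors and the chi-square cutoff

Let $M^\circ(y)=\mathbb EH_j(g,y)$, computed with $\rho_j=0$ and $g\sim\mathcal N(0,1)$. For the known and plug-in versions, put $b_l=s_l^{-4}$. Then
$$M^\circ(y)=u_2y^2-2u_1y+u_0,\qquad u_2=\sum_lb_l(1+e_l^2),\quad u_1=\sum_lb_le_l,\quad u_0=\sum_lb_le_l^2.\tag{3}$$
Levels that are symmetric about $1/2$ give $u_1=0$. For the refitted version, $M^\circ(y)/y^4\to\sum_le_l^4/(4s_l^8)$ as $|y|\to\infty$.

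**Theorem 2.** *Assume A1–A3.*

*(i) $\mathbb E|T_k-M^\circ(Y_k)|\le C(n^{-1/2}+\kappa^{1/4})$. In particular, $T_k$ converges in distribution to $M^\circ(Y)$ when $n\to\infty$ and $\kappa\to0$. This limit is $\chi^2(q)$ if and only if $q=1$ and $\tau_1=1/2$.*

*(ii) Consider the known or plug-in version, and fix $\alpha\in(0,1)$. Define $t_n^\circ$ by $\mathbb P\{M^\circ(Y)\le t_n^\circ\}^n=1-\alpha$. Let $\nu=4$ if $u_1=0$ and $\nu=6$ otherwise, and let $\kappa_n>0$. If*
$$\kappa_n(\log n)^{\nu}\to0,\tag{4}$$
*then $\mathbb P(\max_kT_k>t_n^\circ)\to\alpha$, uniformly over all $p$ and all laws with $\kappa\le\kappa_n$. If (4) fails, the supremum of this probability over the same class has an upper limit strictly greater than $\alpha$.*

Part (i) contradicts the published $\chi^2(q)$ limit under its own hypotheses. Independent predictors with variances $j^{-2}$ and $\boldsymbol\beta_1=\mathbf 0$ satisfy H1–H3 and have $\kappa=1/p$. Part (i) also shows that refitting changes the limit as soon as one level differs from $1/2$. Part (ii) shows that symmetric levels tolerate more correlation than levels with $u_1\neq0$.

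**Proposition 3.** *Assume A1–A3. Suppose that $q\ge2$ and that one level is $1/2$, and fix $\alpha\in(0,1)$. With probability at least $1-Cn^{-c}$, some $T_k$ exceeds the upper $\alpha/n$ quantile of $\chi^2(q)$.*

### 2.5. A cutoff for unknown correlation

In general $S$ depends on $\mathbf R$ and $\boldsymbol\rho$. Let $\mathbb Z$ be the $n\times(p+1)$ data matrix. Let $\mathbf O$ be independent of it and uniformly distributed on the group of $n\times n$ orthogonal matrices with $\mathbf O\mathbf 1=\mathbf 1$. Define
$$\hat S(t)=\mathbb P\{T_1(\mathbf O\mathbb Z)\ge t\mid\mathbb Z\},\qquad P_k=\hat S(T_k).$$
Computing $\hat S$ requires neither $\mathbf R$ nor $\boldsymbol\rho$. Part (i) below is the classical validity of rotation tests. Parts (ii) and (iii) are the new statements.

**Theorem 4.** *Assume A1–A3, and fix $A>0$ and $\alpha\in(0,1)$.*

*(i) For every $n$ at which the statistics are almost surely defined, $\mathbb P(\min_kP_k\le\alpha/n)\le\alpha$.*

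*(ii) With probability at least $1-Cn^{-A}$, we have $|\hat S(t)/S(t)-1|\le C\varepsilon_n(t)$ simultaneously for all $t\ge0$ with $S(t)\ge n^{-A}$.*

*(iii) Let $S(t_n)=\alpha/n$. With probability at least $1-Cn^{-c}$,*
$$\{k:P_k\le\alpha/n\}=\{k:W_k>t_n\}.$$
*Hence the family-wise error is $1-e^{-\alpha}+O(n^{-c})$.*

Thus the null tail is estimable in ratio even when $p$ is arbitrarily larger than $n$.

## 3. Numerical illustration

The levels $(0.25,0.5,0.75)$ recommended by Barry et al. (2020) have $e_l=(-0.436,0,0.436)$. By (3), the limit of the known version is approximately $2.68\,\chi^2(1)+0.27$. Its mean is close to that of $\chi^2(3)$, but its tail is much heavier. Table 1 is computed from this limit law and is not a simulation.

**Table 1.** Bonferroni cutoffs at $\alpha=0.05$, and the family-wise error of the $\chi^2(3)$ cutoff under the limit law.

| $n$ | $\chi^2(3)$ cutoff | Its family-wise error | Corrected cutoff |
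|---|---|---|---|
| 100 | 17.7 | 0.66 | 32.7 |
| 500 | 21.1 | 0.93 | 40.8 |

## 4. Conclusion

Under A1–A3, we obtained the null law of asymHIM at the tail probabilities where it is used, in every dimension and for every correlation among the predictors. The $\chi^2(q)$ cutoff should be replaced. For the known and plug-in versions, the cutoff from (3) is asymptotically valid under (4). The rotation cutoff is valid for all three versions without (4).

The exponents $c$ in our bounds are small, and we have not optimized them. Normality remains an assumption. Like the theorem they replace, our results concern clean samples and make no claim about masking or swamping.

## Supplementary material

### S1. Preliminaries

We write $V=O_*(a_n)$ if, for every $m$, the $L^m$ norm of $V$ is at most $C_ma_n$ for all large $n$, uniformly in $p$ and the law. A quantity is *negligible* if it is uniformly $O(n^{-B})$ for every $B$. If $V=O_*(a_n)$, then $\mathbb P(|V|>n^ca_n)$ is negligible for each $c>0$.

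For $m\ge2$, Minkowski's inequality gives
$$\big\|\,\|\mathbf a\|\,\big\|_{L^m}\le\sqrt q\,\max_{l,j}\|a_{lj}\|_{L^m}.\tag{5}$$
Entrywise bounds therefore pass to norms with no dependence on $p$.

We write $\mathbf X=\boldsymbol\rho Y+\boldsymbol\xi$. The Gaussian vector $\boldsymbol\xi$ is independent of $Y$ and has covariance $\mathbf R-\boldsymbol\rho\boldsymbol\rho^\top$. We use four standard facts.

**F1** (hypercontractivity; Janson 1997, Chapter 5). A polynomial $Q$ of degree at most $d$ in a Gaussian vector satisfies $\|Q\|_{L^m}\le(m-1)^{d/2}\|Q\|_{L^2}$ for $m\ge2$.

For $d\le4$ and $Q_0=Q-\mathbb EQ$, the case $m=4$ and Hölder's inequality give $\|Q_0\|_{L^2}\le81\|Q_0\|_{L^1}$. Since $\mathbb E(Q_0)_\pm=\|Q_0\|_{L^1}/2$, the Cauchy–Schwarz inequality shows that $\mathbb P(Q\ge\mathbb EQ)$ and $\mathbb P(Q\le\mathbb EQ)$ are both at least $c_0=162^{-2}$.

**F2** (Carbery and Wright 2001, Theorem 8). Under a log-concave probability measure, a nonzero polynomial of degree at most $d$ satisfies $\mathbb P(|Q|\le\delta)\le Cd\,(\delta/\mathbb E|Q|)^{1/d}$.

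**F3** (Ehrhard 1983). If $F$ is a convex function of a Gaussian vector, then $u\mapsto\Phi^{-1}\{\mathbb P(F\le u)\}$ is concave where it is finite.

**F4** (Gaussian Poincaré inequality). Let $\boldsymbol\zeta$ be Gaussian with $\operatorname{Var}\langle\mathbf a,\boldsymbol\zeta\rangle\le\lambda\|\mathbf a\|^2$ for all $\mathbf a$. For locally Lipschitz $f_j$ with polynomially bounded derivatives,
$$\operatorname{Var}\Big\{p^{-1}\sum_jf_j(\zeta_j)\Big\}\le\lambda\,p^{-1}\sum_j\mathbb Ef_j'(\zeta_j)^2.$$

### S2. Linearization

We first check A2 for the two estimators mentioned in Section 2.3. We drop the index $l$ and consider a standard normal column $X_1,\dots,X_n$.

The slopes of $w$ are at least $\tau_0=\min(\tau,1-\tau)$. The sample expectile therefore satisfies
$$|\hat e-e|\le\tau_0^{-1}\Big|n^{-1}\sum_iw(X_i-e)\Big|=O_*(n^{-1/2}).\tag{6}$$
Hence $\hat s^2=s^2+O_*(n^{-1/2})$. Also, $n\hat s^2$ is at least a $\chi^2(n-1)$ variable, so $1/\hat s=O_*(1)$. This gives A2.

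For the quantile and the MAD, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality bounds the probability of an error above $x/\sqrt n$ by $Ce^{-cx^2}$ for $x\le c\sqrt n$. The remaining tails are controlled by
$$\mathbb P(|\hat e|>x)\le2^n\{2\bar\Phi(x)\}^{cn},\qquad \mathbb P(\hat s<x)\le2^n(Cx)^{n/2-1}.$$
The first event requires a fixed fraction of the sample to exceed $x$ in absolute value. The second requires half of the sample to lie in an interval of length $Cx$. Integrating these bounds gives A2.

**Lemma 1.** *In each version, $n(\hat\rho_{lj}-\hat\rho^{(k)}_{lj})=h_{lj}(X_{kj},Y_k)+O_*(n^{-1/2})$, uniformly in $l$ and $j$.*

*Proof.* In the known version, the remainder is $-(n-1)^{-1}\sum_{i\ne k}h_{lj}(X_{ij},Y_i)$. This is an average of independent centered variables whose moments are uniformly bounded.

In the plug-in version, the left side is the $k$th standardized product minus the average of the other products. By A2 and Hölder's inequality, each product differs from its known counterpart by $O_*(n^{-1/2})$.

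For the refitted version, drop $l$ and $j$. Then $\hat\rho=f(\hat\theta)$, where $\hat\theta=(m_x,m_y,m_{xx},m_{yy},m_{xy},\hat e_x,\hat e_y)$ collects five sample moments and two sample expectiles, and
$$f(\hat\theta)=\frac{m_{xy}-\hat e_xm_y-\hat e_ym_x+\hat e_x\hat e_y}{\{(m_{xx}-2\hat e_xm_x+\hat e_x^2)(m_{yy}-2\hat e_ym_y+\hat e_y^2)\}^{1/2}}.$$
By (6), both $\hat\theta$ and $\hat\theta^{(k)}$ equal $\theta_0+O_*(n^{-1/2})$, with $\theta_0=(0,0,1,1,\rho,e,e)$.

Subtracting the two estimating equations for the expectile gives
$$w(X_k-\hat e_x)=(n-1)\,\hat\omega\,(\hat e_x-\hat e_x^{(k)}).$$
Here $\hat\omega\ge\tau_0$ is the average of $\tau+(1-2\tau)\hat F^{(k)}$ between the two expectiles, and $\hat F^{(k)}$ is the empirical distribution function without observation $k$. By DKW and (6), $\hat\omega=\omega+O_*(n^{-1/2})$. Writing $(x,y)=(X_k,Y_k)$, we obtain
$$n(\hat\theta-\hat\theta^{(k)})=\big(x,\,y,\,x^2-1,\,y^2-1,\,xy-\rho,\,\iota(x),\,\iota(y)\big)+O_*(n^{-1/2}).$$

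The first two derivatives of $f$ are bounded on a ball of fixed radius around $\theta_0$, uniformly in $\rho$. Put $v=\iota(x)-x+\iota(y)-y$. Applying $\nabla f(\theta_0)$ to the leading vector above gives
$$s^{-2}\Big\{xy-\rho+ev-\frac r2(x^2+y^2-2+2ev)\Big\}.$$
This equals (2), because $r-\rho=(1-r)e^2$. Taylor's formula proves the claim on the event that $\hat\theta$ and $\hat\theta^{(k)}$ lie in the ball. The complement has negligible probability, and on it we use $n|\hat\rho-\hat\rho^{(k)}|\le2n$. ∎

### S3. Relative anti-concentration

**Lemma 2.** *Assume A1 and A3. The function $S$ is continuous. Fix $a,A>0$ and let $\delta=n^{-a}$. With constants that may also depend on $a$,*
$$S(t-\delta)-S(t+\delta)\le C\varepsilon_n(t)S(t)\qquad\text{whenever }t\ge0\text{ and }S(t)\ge n^{-A}.$$
*In the refitted version, $S(t)\ge ce^{-Ct}$, and $S(t)\ge ce^{-C\sqrt t}$ if $q\ge2$.*

*Proof for the functions (1).* Given $Y=y$, the $l$th row of the array $h$ is
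$$b_l^{1/2}\{(y-e_l)\boldsymbol\xi+(y^2-e_ly-1)\boldsymbol\rho-e_ly\mathbf 1\}.$$
So $W$ is conditionally a convex quadratic polynomial in $\boldsymbol\xi$, with mean
$$M(y)=\sum_lb_l\big\{\|(y^2-e_ly-1)\boldsymbol\rho-e_ly\mathbf 1\|^2+(1-\|\boldsymbol\rho\|^2)(y-e_l)^2\big\}=\sum_{i=0}^4M_iy^i.\tag{7}$$
The coefficients $M_i$ are uniformly bounded. With $b=\sum_lb_l$,
$$M_4=b\|\boldsymbol\rho\|^2,\qquad M_2=\sum_lb_l\{e_l^2\|\boldsymbol\rho+\mathbf 1\|^2+1-3\|\boldsymbol\rho\|^2\},\qquad M_2+3M_4\ge b.\tag{8}$$
In particular, $W$ is a nonconstant polynomial in Gaussian variables, so $S$ is continuous.

For $r\ge0$ let
$$M^*(r)=\max\{M(r),M(-r)\}=M_4r^4+M_2r^2+M_0+|M_3r^3+M_1r|.$$
By (8), the polynomial part has derivative at least $2br$ when $r^2\ge3/2$. The last term has derivative at least $-2|M_1|$ almost everywhere. Hence $M^*$ increases at rate at least $1$ beyond a constant $r_0$. Moreover, by F1,
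$$M^*(r)>t\ \text{ for all }r\ge r_1\quad\Longrightarrow\quad S(t)\ge c_0\,\mathbb P\{M(Y)>t\}\ge c_0\bar\Phi(r_1).\tag{9}$$

Put $\eta=\delta^{2/3}$ and $\Lambda=(\log n)^{2/3}$, so that $\bar\Phi(\Lambda)$ is negligible and $e^{C\Lambda}=n^{o(1)}$. We bound the probability of $\{t-\delta<W\le t+\delta\}$ on three ranges of $y$.

*Range 1: $M(y)>t+\eta$.* By F2, the conditional probability is at most $C(\delta/\eta)^{1/2}$. By F1, $\mathbb P(W>t\mid y)\ge c_0$. This range therefore contributes at most $C\delta^{1/6}S(t)$.

*Range 2: $M(y)<t-\eta$.* If $W$ is conditionally constant, there is no contribution. Otherwise $W$ is conditionally unbounded. By F1 and F3, $\Psi(u)=\Phi^{-1}\{\mathbb P(W\le u\mid y)\}$ is then finite, concave and at least $-C$ on $[M(y),\infty)$. Thus
$$\Psi(t+\delta)-\Psi(t-\delta)\le\frac{2\delta}{\eta-\delta}\{\Psi(t-\delta)+C\}.$$
If $\Psi(t-\delta)>\Lambda$, the conditional probability is at most $\bar\Phi(\Lambda)$. If not, the bound $\phi(x)/\bar\Phi(x)\le1+|x|$ gives
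$$\mathbb P(W>t-\delta\mid y)\le(1+C\Lambda^2\delta/\eta)\,\mathbb P(W>t+\delta\mid y).$$
This range contributes at most $C\Lambda^2\delta^{1/3}S(t)$, plus a negligible term.

*Range 3: $|M(y)-t|\le\eta$.* The values $|y|>\Lambda$ have negligible probability. Let $J$ be the set of the remaining values. If $J$ is nonempty, put $r_*=\min_{y\in J}|y|$.

By (8) and the equivalence of norms on quartic polynomials, $\int_{-1}^1|M-t|\,dy\ge c$. Applying F2 to the uniform law on $[-\Lambda,\Lambda]$ shows that $J$ has length at most $C\Lambda^2\eta^{1/4}$. Hence $\mathbb P(Y\in J)\le C\Lambda^2\eta^{1/4}\phi(r_*)$.

Next, $M^*(r)>t$ for all $r\ge r_*+C$. If $r_*\ge r_0$, this follows from $M^*(r_*)\ge t-1$. If $r_*<r_0$, it follows from $t\le C$ and $M^*(r)\ge r-r_0$. By (9),
$$S(t)\ge c_0\bar\Phi(r_*+C)\ge ce^{-C\Lambda}\phi(r_*).$$
So $J$ contributes at most $n^{o(1)}\delta^{1/6}S(t)$.

Adding the three ranges proves the claim. The negligible terms are absorbed because $S(t)\ge n^{-A}$.

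*Proof for the functions (2).* Write $h_{lj}=Q_{lj}+L_{lj}$, where $Q_{lj}(x,y)=s_l^{-2}\{xy-r_{lj}(x^2+y^2)/2\}$. The functions $L_{lj}$ are uniformly Lipschitz and uniformly bounded at the origin. They vanish when $q=1$, by A3.

*Step 1: continuity.* As a function of underlying independent normal variables, $W$ is a polynomial on each of finitely many polyhedral cells. Suppose that it is constant on a cell with nonempty interior. The polynomials representing the $h_{lj}$ on that cell then have a constant sum of squares, so each is constant. This is false for the level $1/2$ and an index $j$ with $|\rho_j|<1$. Hence $W$ has no atoms.

*Step 2: lower bounds on $S$.* If $q=1$, the part of $h_{1j}$ that is linear in $\xi_j$ is $(1-\rho_j^2)Y\xi_j$. By Jensen's inequality,
$$\mathbb E(W\mid Y)\ge Y^2p^{-1}\sum_j(1-\rho_j^2)^3\ge\gamma^3Y^2.$$
F1 then gives $S(t)\ge c_0\mathbb P(\gamma^3Y^2>t)\ge ce^{-Ct}$.

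If $q\ge2$, we use
$$|h_{lj}-Y^2Q_{lj}(\rho_j,1)|\le C(1+|Y|)(1+\xi_j^2),\qquad 2s_l^4Q_{lj}(\rho_j,1)=\rho_j(1-\rho_j^2)-e_l^2(1-\rho_j)^2 .$$
Subtract the last identity at a level with $e_l\ne0$ from the same identity at the level $1/2$. Since $p^{-1}\sum_j(1-\rho_j)^2\ge(1-\|\boldsymbol\rho\|)^2\ge\gamma^2/4$, the array $(Q_{lj}(\rho_j,1))$ has norm at least $c$. With probability at least $1/2$, independently of $Y$, we have $p^{-1}\sum_j(1+\xi_j^2)^2\le16$. On that event $\sqrt W\ge cY^2-C(1+|Y|)$. Hence $S(t)\ge ce^{-C\sqrt t}$.

These bounds make the desired inequality trivial for $t\le t_0$, for any constant $t_0$. We assume $t>t_0$ from now on, with $t_0$ large.

*Step 3: a good event.* Expand $\boldsymbol\xi=\sum_i\lambda_i^{1/2}g_i\mathbf v_i$, with $\mathbf v_i$ orthonormal for $\langle\cdot,\cdot\rangle$, the $g_i$ independent standard normal, and $\lambda_1\ge\lambda_2\ge\cdots$. Then $\sum_i\lambda_i\le1$. Let $d=\lceil\delta^{-1/2}\rceil$, adding zero terms to the expansion if $d>p$. Put
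$$\mathbf G=(Y,g_1,\dots,g_d),\qquad\boldsymbol\mu=\boldsymbol\rho Y+\sum_{i\le d}\lambda_i^{1/2}g_i\mathbf v_i,\qquad\boldsymbol\zeta=\mathbf X-\boldsymbol\mu .$$
The vector $\boldsymbol\zeta$ is independent of $\mathbf G$, and $\operatorname{Var}\langle\mathbf a,\boldsymbol\zeta\rangle\le\|\mathbf a\|^2/d$. All $\mu_j$ and $\zeta_j$ have variance at most one.

Multiplying $\mathbf G$ by $\theta$ turns the array $h$ into
$$h^\theta=\theta^2F_2+\theta F_1+F_0+L(\theta\boldsymbol\mu+\boldsymbol\zeta,\theta Y),$$
where $F_2$, $F_1$ and $F_0$ have entries $Q_{lj}(\mu_j,Y)$, $\zeta_j\partial_xQ_{lj}(\mu_j,Y)$ and $Q_{lj}(\zeta_j,0)$.

Write $|\mathbf G|$ for the ordinary Euclidean norm. Let $\mathcal E$ be the event on which
$$|\mathbf G|^2\le3d,\qquad|\langle F_2,F_1\rangle|\le1,\qquad p^{-1}\sum_j\zeta_j^4\le4,$$
and, if $q\ge2$, also $|Y|+\|\boldsymbol\mu\|\le c_1\sqrt t$. Here $c_1$ is a small constant.

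The first three conditions fail with negligible probability:

- The first is a chi-square tail bound.
- For the second, $\langle F_2,F_1\rangle=\langle\mathbf a,\boldsymbol\zeta\rangle$, where $\mathbf a$ is a function of $\mathbf G$ with $\|\mathbf a\|=O_*(1)$. So this product is $O_*(d^{-1/2})$.
- The third quantity has mean at most $3$ and, by F4, variance at most $240/d$. F1 then applies.

By (5), the $L^m$ norm of $|Y|+\|\boldsymbol\mu\|$ is at most $C\sqrt m$. So the fourth condition fails with probability at most $Ce^{-ct}$. It is imposed only when $q\ge2$, and then $S(t)\ge ce^{-C\sqrt t}$. In all cases, therefore,
$$\mathbb P(\mathcal E^c)\le C\varepsilon_n(t)S(t).\tag{10}$$

*Step 4: dilation.* Take $\theta=1+\delta$. On $\mathcal E$,
$$h=F_2+F_1+E_1,\qquad h^\theta-h=\delta\{(2+\delta)F_2+F_1+E_2\},$$
with $\|E_1\|,\|E_2\|\le C+Cc_1\sqrt t$. We choose $c_1$ and $t_0$ so that this bound is at most $\sqrt t/100$.

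Suppose also that $W>t-\delta$, and put $N=\|F_2+F_1\|$. Then $N\ge\sqrt t/2\ge3$ and $\|E_i\|\le N/50$. From $|\langle F_2,F_1\rangle|\le1$ we get $\|F_2\|^2\le N^2+2$. Hence $\|(2+\delta)F_2+F_1\|\le4N$. Also,
$$\langle F_2+F_1,(2+\delta)F_2+F_1\rangle=N^2+(1+\delta)\{\|F_2\|^2+\langle F_2,F_1\rangle\}\ge N^2-2 .$$
It follows that
$$\delta^{-1}\langle h,h^\theta-h\rangle\ge N^2-2-\frac{5N^2}{50}-\frac{N^2}{2500}\ge\frac{N^2}2,$$
and so $\|h^\theta\|^2\ge W+\delta N^2>t+\delta$.

The dilation of $\mathbf G$ thus maps $\mathcal E\cap\{W>t-\delta\}$ injectively into $\{W>t+\delta\}$. On $\mathcal E$, it multiplies Gaussian measure by
$$\theta^{d+1}\exp\{-(\theta^2-1)|\mathbf G|^2/2\}\ge e^{-5\delta d}.$$
Therefore $S(t-\delta)\le e^{5\delta d}S(t+\delta)+\mathbb P(\mathcal E^c)$. Since $\delta d\le2\delta^{1/2}$, the claim follows from (10). ∎

### S4. Proof of Theorem 1

The variables $T_k$ and $W_k$ are the squared norms of the two arrays in Lemma 1, and $\sqrt{W_k}=O_*(1)$. So Lemma 1 and (5) give (i).

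Take $\delta=n^{-1/3}$. By (i), the event $|T_k-W_k|>\delta$ has negligible probability. Outside it, the events $\{T_k>t\}$ and $\{W_k>t\}$ can differ only if $t-\delta<W_k\le t+\delta$. By Lemma 2, when $S(t)\ge n^{-A}$,
$$\mathbb P\big(\{T_k>t\}\,\triangle\,\{W_k>t\}\big)\le C\varepsilon_n(t)S(t).\tag{11}$$
This proves (ii).

For (iii), choose $t_1<t_2$ with $S(t_1)=(\log n)/n$ and $S(t_2)=n^{-2}$. For $t\in[t_1,t_2]$ we have $\varepsilon_n(t)\le Cn^{-c}$, using the lower bound on $S$ in the refitted version. Summing (11) over $k$ and decreasing $c$ gives
$$\mathbb P\big(\{k:T_k>t\}\ne\{k:W_k>t\}\big)\le Cn^{-c},\qquad t_1\le t\le t_2 .\tag{12}$$
The $W_k$ are independent, so (iii) holds on $[t_1,t_2]$. The function $(1-S)^n$ is at most $1/n$ at $t_1$ and at least $1-1/n$ at $t_2$. Monotonicity extends the bound to all $t$. ∎

### S5. Proofs of Theorem 2 and Proposition 3

Let $\lambda$ be the largest eigenvalue of $\mathbf R/p$. Then $\lambda\le\kappa^{1/2}$. Since $\mathbf R-\boldsymbol\rho\boldsymbol\rho^\top$ is positive semidefinite, $\|\boldsymbol\rho\|^2\le\lambda$.

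*Proof of Theorem 2(i).* F4, applied given $Y$, yields $\mathbb E\operatorname{Var}(W\mid Y)\le C\lambda$. Write $X_j=\rho_jY+(1-\rho_j^2)^{1/2}g$, so that $|X_j-g|\le|\rho_j|(|Y|+|g|)$. The derivatives of $H_j$ in $x$ and in $\rho_j$ have cubic and quartic growth, respectively. Hence
$$|\mathbb E\{H_j(X_j,Y)\mid Y\}-M^\circ(Y)|\le C|\rho_j|(1+Y^4).$$
Averaging over $j$ gives $\mathbb E|W-M^\circ(Y)|\le C\lambda^{1/2}\le C\kappa^{1/4}$. Theorem 1(i) completes the bound.

If $q=1$ and $\tau_1=1/2$, then $M^\circ(y)=y^2$. Otherwise some $e_l\ne0$. For (3), the minimum of $M^\circ$ is then $u_0-u_1^2/u_2>0$, because $u_1^2\le bu_0<u_2u_0$. For the refitted version, $M^\circ$ grows like $y^4$, so $M^\circ(Y)$ has no finite exponential moment. In neither case is the law $\chi^2(q)$.

*Proof of Theorem 2(ii).* Put $\ell_n=\log n$ and $S^\circ(t)=\mathbb P\{M^\circ(Y)>t\}$. With $r_t=\{(t-\min M^\circ)/u_2\}^{1/2}$,
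$$S^\circ(t)=\bar\Phi(r_t-|u_1|/u_2)+\bar\Phi(r_t+|u_1|/u_2).$$
Hence $t_n^\circ\sim2u_2\ell_n$ and, locally uniformly in $x$,
$$nS^\circ(t_n^\circ-x)\to-e^{x/(2u_2)}\log(1-\alpha).\tag{13}$$
When $u_1\ne0$, the first term of $S^\circ$ dominates, and it corresponds to $u_1Y<0$.

Suppose that (4) holds. Expanding (1) gives
$$W-M^\circ(Y)=(\|\mathbf X\|^2-1)\sum_lb_l(Y-e_l)^2-2(u_1Y^2-u_0Y)\bar X-2(bY-u_1)\langle\mathbf X,\boldsymbol\rho\rangle+2u_1Y\bar\rho+b\|\boldsymbol\rho\|^2 .$$
The centered variables $\|\mathbf X\|^2-1$, $\bar X$ and $\langle\mathbf X,\boldsymbol\rho\rangle$ have variances at most $2\kappa$, $\kappa^{1/2}$ and $\kappa$. Apply F1 to these variables and to $Y$, with $m$ of order $\ell_n$. With probability at least $1-n^{-2}$,
$$|W-M^\circ(Y)|\le C\big(\kappa^{1/2}\ell_n^2+|u_1|\kappa^{1/4}\ell_n^{3/2}+\kappa^{1/4}\ell_n\big).$$
The right side tends to zero uniformly under (4). By (13), $nS(t_n^\circ)\to-\log(1-\alpha)$. Theorem 1(iii) gives the first claim.

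If (4) fails, then $\kappa_n\ell_n^\nu\ge2\sigma^4$ along a subsequence, for some $\sigma>0$. Take $p=n$ and
$$X_j=\varrho Y+(1-\varrho^2)^{1/2}g_j,\qquad\varrho=\sigma\ell_n^{-\nu/4},$$
with $Y,g_1,\dots,g_p$ independent. This law is a Gaussian linear model, and $\kappa\le\varrho^4+1/n\le\kappa_n$ for large $n$.

The summands of $W$ are independent given $Y$, so $W=M(Y)+O_*(n^{-1/2})$. By (7),
$$M(y)-M^\circ(y)=b\varrho^2y^4-2\varrho(u_1y^3-u_0y^2-u_1y)+O\{\varrho^2(1+|y|^3)\}.$$
Consider $\ell_n^{1/2}\le|y|\le3\ell_n^{1/2}$. If $u_1=0$, this difference is at least $b\sigma^2-o(1)$. If $u_1y<0$, it is at least $2\sigma|u_1|-o(1)$. For any fixed $x$, these values of $y$ carry a fraction $1-o(1)$ of $S^\circ(t_n^\circ-x)$.

Hence $S(t_n^\circ)\ge\{1-o(1)\}S^\circ(t_n^\circ-x)$ for some fixed $x>0$. By (13) and Theorem 1(iii), the family-wise error along the subsequence has lower limit at least $1-(1-\alpha)^{\exp\{x/(2u_2)\}}>\alpha$. ∎

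*Proof of Proposition 3.* The cutoff is $t=\{2+o(1)\}\log n$. For the known and plug-in versions, $u_2>1$, because the level $1/2$ alone contributes $1$. By (8), $M_2\ge u_2-C\|\boldsymbol\rho\|$. Therefore
$$M^*(r)\ge u_2r^2+b(\|\boldsymbol\rho\|r^2)^2-C\|\boldsymbol\rho\|r^2\ge u_2r^2-C .$$
Now (9) gives $S(t)\ge n^{-1/u_2-o(1)}$. For the refitted version, Lemma 2 gives $S(t)\ge n^{-o(1)}$. In both cases $nS(t)\ge n^c$, and Theorem 1(iii) applies. ∎

### S6. Proof of Theorem 4

For correlation matrices $\boldsymbol\Omega,\boldsymbol\Omega^*$ of order $p+1$, with blocks $(\mathbf R,\boldsymbol\rho)$ and $(\mathbf R^*,\boldsymbol\rho^*)$, put
$$\Delta=\Big\{p^{-2}\sum_{j,j'}(R^*_{jj'}-R_{jj'})^2\Big\}^{1/2}+\|\boldsymbol\rho^*-\boldsymbol\rho\| .$$

**Lemma 3.** *Let $\mathbf Z\sim\mathcal N(\mathbf 0,\boldsymbol\Omega)$ and $\mathbf Z^*\sim\mathcal N(\mathbf 0,\boldsymbol\Omega^*)$, with $\Delta\le n^{-1/3}$. Let $H$ be built from $\boldsymbol\rho$. Uniformly in $t$, and up to a negligible term,*
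$$\mathbb P\{H(\mathbf Z^*)>t+n^{-1/10}\}\le(1+Cn^{-1/18})\,\mathbb P\{H(\mathbf Z)>t\}.$$
*The same holds with $\mathbf Z$ and $\mathbf Z^*$ exchanged and $H$ unchanged.*

*Proof.* Let $\eta=n^{-1/9}$ and
$$f(v)=\big[1+\exp\{-(v-t-n^{-1/10}/2)/\eta\}\big]^{-1}.$$
Then $|f'|\le f/\eta$ and $|f''|\le f/\eta^2$. The value $f(v)$ is negligible for $v\le t$, and $1-f(v)$ is negligible for $v\ge t+n^{-1/10}$.

Take $\mathbf Z$ and $\mathbf Z^*$ independent. Put $\mathbf Z_u=\sqrt u\,\mathbf Z^*+\sqrt{1-u}\,\mathbf Z$ and $\psi(u)=\mathbb Ef\{H(\mathbf Z_u)\}$. The two matrices have the same diagonal, so Gaussian integration by parts gives
$$\psi'(u)=\sum_{i<j}(\Omega^*_{ij}-\Omega_{ij})\,\mathbb E\,\partial_i\partial_j(f\circ H)(\mathbf Z_u).$$
The mixed derivative of $H$ in two distinct predictors is zero. The Cauchy–Schwarz inequality therefore gives $|\psi'(u)|\le\Delta\eta^{-2}\,\mathbb E[f\{H(\mathbf Z_u)\}\Gamma]$, where
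$$\Gamma=\|(\partial_xH_j)_j\|^2+\|(\partial_xH_j)_j\|\,\|(\partial_yH_j)_j\|+\|(\partial_x\partial_yH_j)_j\|$$
is evaluated at $\mathbf Z_u$. By (5), $\Gamma=O_*(1)$.

For the functions (2), $\iota_l$ is only Lipschitz. We first mollify it. Since $\partial_x\partial_yh_{lj}$ is constant, $\Gamma$ involves only $\iota_l$ and $\iota_l'$. The bounds are thus uniform in the mollification, and the conclusion passes to the limit.

Splitting the expectation according to whether $\Gamma\le n^{1/18}$ gives $|\psi'|\le n^{-1/18}\psi$, up to a negligible term. Gronwall's inequality, applied in either direction, proves the lemma. ∎

*Proof of Theorem 4(i).* The matrices $\mathbb Z$ and $\mathbf O\mathbb Z$ have the same law and yield the same function $\hat S$. The group contains the permutation matrices. So, given $\mathbb Z$, each $T_k(\mathbf O\mathbb Z)$ has tail function $\hat S$. Hence $\mathbb P(P_k\le v)\le v$ for all $v\in(0,1)$, and a union bound gives (i).

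*Proof of Theorem 4(ii).* By equivariance we may take the rows of $\mathbb Z$ to be the $\mathbf Z_i$. Let $\hat{\mathbb Z}$ be $\mathbb Z$ with each column standardized by its sample mean and its sample standard deviation, with divisor $n$. Then $\boldsymbol\Omega^*=\hat{\mathbb Z}^\top\hat{\mathbb Z}/n$ is the sample correlation matrix. Each entry has error $O_*(n^{-1/2})$, so $\Delta=O_*(n^{-1/2})$ by Minkowski's inequality.

The first row of $\mathbf O\hat{\mathbb Z}$ is $\{(n-1)/n\}^{1/2}\hat{\mathbb Z}^\top\mathbf u$, where $\mathbf u$ is uniform on the Euclidean unit sphere of $\mathbf 1^\perp$. Multiply this row by $\{V/(n-1)\}^{1/2}$, where $V\sim\chi^2(n-1)$ is independent, and call the result $\mathbf Z^*$. Given $\mathbb Z$, the vector $\mathbf Z^*$ is exactly $\mathcal N(\mathbf 0,\boldsymbol\Omega^*)$.

Unconditionally, $\mathbf O\mathbb Z$ is again a sample satisfying A1, and its standardized version is $\mathbf O\hat{\mathbb Z}$. So each coordinate of $\mathbf Z^*$ differs by $O_*(n^{-1/2})$ from the corresponding coordinate of the first row of $\mathbf O\mathbb Z$. The functions $h_{lj}$ have derivatives of linear growth. Thus (5) and Theorem 1(i) give
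$$T_1(\mathbf O\mathbb Z)-H(\mathbf Z^*)=O_*(n^{-1/2}).$$

By Markov's inequality, outside a set of samples of negligible probability,
$$\Delta\le n^{-1/3}\qquad\text{and}\qquad\mathbb P\{|T_1(\mathbf O\mathbb Z)-H(\mathbf Z^*)|>n^{-1/3}\mid\mathbb Z\}\le n^{-A-1}.$$
For such samples, apply Lemma 3 conditionally. With $\delta=n^{-1/11}$, we get for all $t$
$$(1-Cn^{-1/18})S(t+\delta)-Cn^{-A-1}\le\hat S(t)\le(1+Cn^{-1/18})S(t-\delta)+Cn^{-A-1}.$$
Lemma 2 now gives (ii).

*Proof of Theorem 4(iii).* Apply (ii) with $A=2$. At points where $S(t)$ is between $\alpha/(2n)$ and $2\alpha/n$, the relative error is at most $Cn^{-c}$. Choose $t_-<t_n<t_+$ with
$$S(t_\pm)=(\alpha/n)(1\mp n^{-c/2}).$$
On the event of (ii), $\hat S(t_+)\le\alpha/n<\hat S(t_-)$. Since $\hat S$ is nonincreasing,
$$\{k:T_k>t_+\}\subseteq\{k:P_k\le\alpha/n\}\subseteq\{k:T_k>t_-\}.$$
By (12), the two outer sets equal $\{k:W_k>t_+\}$ and $\{k:W_k>t_-\}$ with probability at least $1-Cn^{-c}$. The probability that some $W_k$ lies in $(t_-,t_+]$ is at most $2\alpha n^{-c/2}$. When none does, both sets equal $\{k:W_k>t_n\}$. This last set is nonempty with probability $1-(1-\alpha/n)^n=1-e^{-\alpha}+O(n^{-1})$. Decreasing $c$ completes the proof. ∎
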